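\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Distributional Information Embedding Under Collusion: Guesswork Replaces Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-bit watermark lets the provider of a large language model (LLM) trace a text to the user who requested it. For a single user, the best distortion-free rate is the entropy of the model. We determine what remains when up to $c$ users combine their outputs token by token. For i.i.d.\ tokens, every token distribution and every $c\ge2$, the capacity is within universal constant factors of $\frac1c\bbE\log(1+\frac{r-1}{c})$, where $r$ is the rank of the token in order of decreasing probability. As $c\to\infty$, it lies asymptotically between $(\sG-1)/c^2$ and $2(\sG-1)/c^2$, where $\sG=\bbE r$ is the guesswork. The order-optimal scheme is exactly distortion-free, calls the model once per token, and does not need to know $c$. It has a finite-length guarantee for every autoregressive model, against coalitions with unlimited queries. A finite-length converse matches it within a factor $O(\log c)$, and within a constant outside one range of ranks. A short suffix allows decoding without the model or the prompt.
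\end{abstract}

\section{Introduction}

Watermarks for LLMs were first designed to tell generated text from human text \cite{aaronson,kirchenbauer}. An investigation of misuse also needs to know which account produced the text, and this requires a multi-bit watermark. He et al.\ \cite{he} formulated the task as \emph{distributional information embedding} and identified the entropy of the model as the largest distortion-free rate. Later work settled the finite-length error \cite{htn}, and treated stochastic processes \cite{he2}, decoders without access to the model \cite{arcmark}, covertness \cite{guo}, and independent per-user keys \cite{forensics}.

These rates concern a text that carries one message. A person who expects to be traced can open several accounts, submit the same prefix to each, and choose among the answers. The attribution theory of \cite{forensics} explicitly excludes such \emph{collusion}, and averaging a few independently watermarked models is known to remove their marks \cite{wash}. Cohen, Hoover and Schoenbach \cite{chs} give the closest positive result. With security parameter $\kappa$, they trace one of $c$ colluders among $m$ users from $O(\kappa c^2\log^2c\,\log m)$ high-entropy blocks, each approximately copied from a response. That guarantee concerns texts assembled from such blocks, and it does not identify the best rate.

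Classical information embedding answers collusion with fingerprinting codes \cite{bs}. Tardos \cite{tardos} showed that a binary code of length $O(c^2\log m)$ suffices, and the corresponding capacity was studied in \cite{abd,at,moulin,hm}. For a fixed alphabet of $k$ freely chosen symbols, the associated mutual information game has asymptotic value $(k-1)/(2c^2)$ \cite{boesten}. Generation differs from this setting in two ways. First, the model dictates how often each token is used. Second, the coalition controls the context. It can explore many continuations and keep one, so it decides which parts of the code appear in the text after it has seen them.

In this paper, we characterize the rate of distortion-free embedding under collusion. Our contributions are as follows.
\begin{itemize}
\item \textbf{Capacity in the i.i.d.\ case.} We determine the capacity up to universal constants, simultaneously for all alphabets, token distributions and coalition sizes (Theorem~\ref{thm:cap}). For large coalitions, Massey's guesswork \cite{massey} determines it within a factor of two (Theorem~\ref{thm:guess}). The converse combines a simple attack with Sperner's lemma, which turns a decoder that finds one colluder into one that finds them all.
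\item \textbf{Finite-length bounds for arbitrary autoregressive models.} We prove a converse that covers encoders which react to the coalition's earlier choices (Theorem~\ref{thm:fconv}). We give one scheme that traces every text whose tokens have sufficiently large ranks, however the coalition searched for it (Theorem~\ref{thm:fach}). The decoder can be made independent of the model at a cost that does not grow with $c$ (Theorem~\ref{thm:agn}).
\end{itemize}

\section{Problem Formulation}

\paragraph{Embedding User Identities}
Let $\calX$ be a finite vocabulary with $|\calX|\ge2$. A model, together with a prompt, assigns a next-token distribution $Q_u$ to each prefix $u$. Logarithms are natural, and $\sD$ is the KL divergence.

\begin{definition}[Multi-user Watermarking]
An $(m,T)$ scheme consists of secret side information $\zeta$, an encoder and a decoder. For each user $j\in[m]$ and each prefix $u$ of length less than $T$, the encoder gives an answer $F_j(u)\in\calX$ that is a function of $\zeta$. The text of user $j$ is defined by $X_{j,t}=F_j(X_j^{t-1})$. The decoder maps a text $y^T$ to $\gamma(y^T,\zeta)\in[0:m]$, where $0$ means unwatermarked. The rate is $(\log m)/T$.
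\end{definition}

As in \cite{he}, both maps may depend on the model. Placing the encoder's private randomness in $\zeta$ can only help the decoder, so our converses cover randomized encoders.

\begin{definition}[Distortion-Free Schemes]
A scheme is \emph{distortion-free} if each $X_j^T$ has the law of the model. It is \emph{token-wise distortion-free} if each $F_j(u)$ has law $Q_u$ conditionally on the answers to all users at all shorter prefixes.
\end{definition}

The second property implies the first. It holds whenever each token is produced by an unbiased sampler with fresh side information.

\paragraph{Collusion and Tracing}
A coalition $S\subseteq[m]$ knows the model and the entire tables $(F_j)_{j\in S}$. From these and its own random coins it produces a text $Y^T$. We say that $Y_t$ is \emph{offered} if $Y_t=F_j(Y^{t-1})$ for some $j\in S$. A coalition that knows the model could simply sample from it, so some restriction is necessary. We use the restricted-digit form of the marking assumption \cite{bs,boesten}.

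\begin{assumption}[Marking]\label{ass:mark}
Every token of $Y^T$ is offered. Attacks with this property are called \emph{admissible}.
\end{assumption}

Voting, interleaving, backtracking and beam search over offered tokens are all admissible. An attack is \emph{one-pass} if it chooses $Y_t$ using only its coins and the answers at prefixes of $Y^{t-1}$. The worst-case false alarm and tracing errors are
\begin{align*}
\beta_0&=\max_{y^T}\Pr(\gamma(y^T,\zeta)\ne0),\\
\beta_c&=\sup\Pr(\gamma(Y^T,\zeta)\notin S),
\end{align*}
where the supremum is over $1\le|S|\le c$ and admissible attacks.

\begin{example}[Independent keys fail]
Let the tokens be i.i.d.\ with law $(3/4,1/4)$, and let the users' texts be independent. The coalition outputs the likelier token whenever it is offered. This yields a constant text except with probability $T4^{-c}$ or less, so $\beta_c\ge1-\beta_0-T4^{-c}$. A design that is optimal for one user thus needs exponentially many tokens in $c$.
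\end{example}

\paragraph{Ranks}
For a distribution $q$, write $q_{(1)}\ge q_{(2)}\ge\cdots$ for its sorted probabilities, padded with zeros. Let $r_q(x)$ be the position of $x$ in this order, with ties broken by a fixed rule. Define
\begin{gather*}
\phi_c(r)=\log\Big(1+\frac{r-1}{c}\Big),\\
\Phi_c(q)=\frac1c\sum_r q_{(r)}\phi_c(r),\qquad \sG(q)=\sum_r r\,q_{(r)}.
\end{gather*}
We will also use the \emph{layer weights}
\begin{equation}\label{eq:layers}
\lambda_k(q)=k\,(q_{(k)}-q_{(k+1)}).
\end{equation}
They sum to one, and $\sum_{k\ge r}\lambda_k(q)/k=q_{(r)}$. Thus $q$ is the mixture, with weights $\lambda_k(q)$, of the uniform laws on its $k$ likeliest tokens.

\section{Asymptotic Results with IID Tokens}

Let $Q_u=Q$ for all $u$. In this section $F_j(u)$ depends on $u$ only through its length, so each user holds one text, as in \cite{he}. The \emph{capacity} $C_c(Q)$ is the supremum of the limiting rates of such distortion-free schemes with $\beta_0\to0$ and $\beta_c\to0$ as $T\to\infty$. The case $c=1$ is the problem of \cite{he}, whose answer is $\sH(Q)$. We identify tokens with their ranks under $Q$.

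\subsection{Converse Result}

In the \emph{best-of-two attack}, the coalition picks two distinct members uniformly at random at each position, and outputs whichever of their tokens has the smaller rank.

\begin{lemma}[Leakage of the Best-of-Two Attack]\label{lem:two}
Let $k\ge2$, and let $X_1,\dots,X_k$ be i.i.d.\ with an arbitrary law $P$ on the ranks. The output $Y$ of the attack satisfies
\[
\sI(X_1,\dots,X_k;Y)\le15\,\bbE_P\,\phi_k(X).
\]
\end{lemma}

The proof is in Appendix~\ref{app:two}. The bound is linear in $P$. An encoder can use $\zeta$ to vary the frequencies $P$ of the tokens across the user population, but on average they must equal $Q$. The lemma therefore limits what the text reveals about the coalition as a whole.

Tracing requires only one name, however, and a code might concentrate the leakage on one member. The next theorem shows that this gains at most a constant factor when the error vanishes.

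\begin{theorem}[Upper Bound on the Rate]\label{thm:conv}
For every $Q$ and every $c\ge2$, we have $C_c(Q)\le30\,\Phi_c(Q)$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. It considers a simplex of attacks in which the members take part with different weights. At each point some member of positive weight must be caught. Sperner's lemma gives a point near which every member is caught, and at that point the text determines the whole coalition up to a small list.

\subsection{Achievability Result}

The scheme draws a layer of \eqref{eq:layers} that is common to all users, and applies a fingerprinting code within that layer. We define it for a general model.

\begin{definition}[Layered Scheme]\label{def:scheme}
Fix $\alpha\in(0,1)$.

\emph{Side information.} For $t\in[T]$ and $k\le|\calX|$, independently draw $V_t$ uniform on $(0,1)$ and a distribution $P_{t,k}$ on $[k]$ with law $\mathrm{Dirichlet}(\frac16,\dots,\frac16)$. Given these, draw independent symbols $Z_{j,t,k}\sim P_{t,k}$ for $j\in[m]$.

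\emph{Encoder.} At a prefix $u$ of length $t-1$, let $K$ be the least $k$ with $\sum_{l\le k}\lambda_l(Q_u)\ge V_t$. User $j$ receives the token of rank $Z_{j,t,K}$ under $Q_u$.

\emph{Decoder.} Given $y^T$, put $q_t=Q_{y^{t-1}}$ and $r_t=r_{q_t}(y_t)$, and let $K_t$ be the layer at $y^{t-1}$. For $j,s\in[m]$, compute
\[
E_{j,s}=\prod_{t:\,r_t\le K_t}\Big(1-\frac1{6s}+\frac{\ind\{Z_{j,t,K_t}=r_t\}}{6s\,P_{t,K_t}(r_t)}\Big).
\]
Output the least $j$ for which $E_{j,s}\ge2s^2m/\alpha$ for some $s$. Output $0$ if there is none.
\end{definition}

Random biases are due to Tardos \cite{tardos}, and Dirichlet biases to \cite{skc}. The factors in $E_{j,s}$ are likelihood ratios for the interleaving attack, as in \cite{osd,laarhoven}. The usual analysis of such codes averages over what the coalition sees. We need a bound that holds for \emph{every} view and \emph{every} offered token.

\begin{lemma}[Evidence from One Offered Token]\label{lem:beta}
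Let $1\le n\le c$, $k\ge2$ and $p\sim\mathrm{Beta}(n+\frac16,\,c-n+\frac{k-1}6)$. Then
\[
\Pi=\Big(1-\frac1{6c}\Big)^{c-n}\Big(1-\frac1{6c}+\frac1{6cp}\Big)^n
\]
satisfies $\bbE[1/\Pi]\le\exp(-\phi_c(k)/42)$.
\end{lemma}

The proof is in Appendix~\ref{app:ach}. Here $p$ has the posterior law of the bias of a token offered to $n$ of the $c$ members, and $\Pi$ is the product of their factors. The bound does not depend on $n$. Together with Theorem~\ref{thm:conv}, it gives our main result.

\begin{theorem}[Capacity Under Collusion]\label{thm:cap}
For every finite vocabulary, every $Q$ and every $c\ge2$,
\[
\tfrac1{42}\,\Phi_c(Q)\le C_c(Q)\le30\,\Phi_c(Q).
\]
The layered scheme attains the lower bound without knowledge of $c$.
\end{theorem}

For large coalitions, the constants can be brought within a factor of two of each other.

\begin{theorem}[Guesswork Law]\label{thm:guess}
For every fixed $Q$,
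\begin{align*}
\liminf_{c\to\infty}c^2C_c(Q)&\ge\sG(Q)-1,\\
\limsup_{c\to\infty}c^2C_c(Q)&\le2(\sG(Q)-1).
\end{align*}
\end{theorem}

The proofs are in Appendices~\ref{app:ach} and~\ref{app:guess}. For the uniform law on $k$ tokens, $\sG-1=(k-1)/2$, which agrees with \cite{boesten}.

\begin{remark}[Entropy does not determine the rate]\label{rmk:ex}
Write $\asymp$ for equality up to constant factors. Theorem~\ref{thm:cap} gives the following.
\begin{itemize}
\item For $Q=(1-\mu,\mu)$ with $\mu\le1/2$, $C_c\asymp\mu/c^2$. The factor $\log(1/\mu)$ in the entropy is lost already at $c=2$.
\item For the uniform law on $k$ tokens, $C_c\asymp\frac1c\log(1+\frac{k-1}c)$.
\item For a Zipf law $Q_{(r)}\propto r^{-s}$ with $1<s<2$ and $|\calX|\ge c$, $C_c\asymp c^{-s}$, with constants depending on $s$. A heavy tail makes the cost of collusion subquadratic, although the entropy stays bounded.
\end{itemize}
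If distortion is allowed by replacing $Q$ with a nearby law $P_X$, as in \cite{he}, the quantity to maximize is $\Phi_c(P_X)$.
\end{remark}

\section{Finite-Length Analysis}

We now allow any autoregressive model, and answers that depend on the whole prefix. Since the coalition influences which contexts occur, the bounds are stated along its own text. Write $q_t=Q_{Y^{t-1}}$ and $b=2\log(2|\calX|)$, and define
\[
\Psi_c(q)=\Phi_c(q)+\frac{\log c}{c}\sum_r q_{(r)}\min\Big\{1,\frac{r-1}c\Big\}^2.
\]
Always $\Psi_c\le(1+\log_2c)\Phi_c$. Moreover $\Psi_c(q)\le3\Phi_c(q)$ if $q$ has no mass at ranks between $c/\log c$ and $c^2$.

\begin{theorem}[Universal Finite-Length Converse]\label{thm:fconv}
There is a universal constant $A$ with the following property. For every model, every token-wise distortion-free scheme, every $c\ge2$ and every $\delta\in(0,1)$, some coalition $S$ of at most $c$ users has an admissible one-pass attack for which, with probability at least $1-\delta$, either $\gamma(Y^T,\zeta)\notin S$ or
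\[
A\sum_{t=1}^T\Psi_c(q_t)>\log m-(b+1)\log\frac{2c}\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fconv}. For $c\ge16$ the attack only counts how often each token was offered, so it needs no knowledge of the model.

The matching guarantee holds against a stronger coalition than the one defined above. Let its view $\calV$ consist of its coins, all $V_t$, and all $Z_{j,t,k}$ with $j\in S$. We also drop Assumption~\ref{ass:mark} and charge for each violation.

\begin{theorem}[Tracing for Every Autoregressive Model]\label{thm:fach}
The layered scheme is token-wise distortion-free and has $\beta_0\le\alpha$. Let $|S|=c\ge1$ and $\delta\in(0,1)$. Let $Y^T$ be any function of $\calV$, and let $\calT$ be the set of positions at which $Y_t$ is offered.
\begin{enumerate}
\item[(a)] A user outside $S$ is accused with probability at most $\alpha$.
\item[(b)] The probability that $\gamma(Y^T,\zeta)=0$ and
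\begin{equation}\label{eq:trace}
\sum_{t\in\calT}\phi_c(K_t)\ge42c\log\frac{2c^2m}{\alpha}+8(T-|\calT|)+42\log\frac1\delta
\end{equation}
is at most $\delta$. Moreover, $K_t\ge r_t$ for all $t\in\calT$.
\item[(c)] For an admissible one-pass attack, the probability that $\gamma(Y^T,\zeta)=0$ and
\[
\sum_{t=1}^T\Phi_c(q_t)\ge84\log\frac{2c^2m}{\alpha\delta}+2b\log\frac1\delta
\]
is at most $2\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ach}. Part (c) is the direct counterpart of Theorem~\ref{thm:fconv}. Part (b) covers unlimited search, and it gives a criterion that can be read from the text. An admissible text is traced once $\sum_t\phi_c(r_t)$ exceeds a constant times $c\log(m/(\alpha\delta))$. A coalition can therefore escape only by keeping its text short or close to greedy decoding.

If no next-token probability exceeds $1-\mu$, then $K_t\ge2$ whenever $V_t>1-\mu$, whatever the prefix. In that case $O(c^2\mu^{-1}\log(m/(\alpha\delta)))$ tokens suffice against every admissible attack. Also, $\zeta$ does not depend on the model. Parts (a) and (b) thus remain valid when the prompt is chosen as a function of $\calV$, provided the decoder is given that prompt.

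The last requirement can be removed. The encoder has the prompt and sees the coalition's prefix, as in dynamic traitor tracing \cite{fiat}. It can run the decoder itself and embed the verdict in a suffix that is the same for all users. We use Gumbel-max sampling \cite{aaronson} for this suffix.

Add independent unit exponentials $\xi_{u,j,x}$ to the side information, for $T\le|u|<T+T'$, $j\in[0:m]$ and $x\in\calX$. At such a prefix $u$, let $\hat\jmath=\gamma(u^T,\zeta)$ be the verdict on its first $T$ tokens. Give every user the token $x$ that minimizes $\xi_{u,\hat\jmath,x}/Q_u(x)$. The new decoder $\gamma'$ outputs the least $j\in[m]$ with
\[
\sum_{t>T}\xi_{y^{t-1},j,y_t}\le T'-\sqrt{2T'\log(m/\alpha)},
\]
and outputs $0$ if there is none. It uses neither the model nor the prompt.

\begin{theorem}[Model-Agnostic Decoding]\label{thm:agn}
The extended scheme is token-wise distortion-free and has $\beta_0\le\alpha$. For every admissible attack, Theorem~\ref{thm:fach} applies to $Y^T$. Moreover, the probability that $\gamma'$ outputs something other than $\gamma(Y^T,\zeta)$ and
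\[
\sum_{t>T}(1-q_t(Y_t))\ge2\sqrt{T'\log\frac{m}{\alpha\delta}}+\log\frac1\delta
\]
is at most $\alpha+\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:agn}. It rests on the secrecy property required in \cite{he}. The suffix is independent of the message it carries, so the coalition cannot learn the verdict and try again. If no next-token probability exceeds $1-\mu$, then $T'=O(\mu^{-2}\log(m/(\alpha\delta)))$ suffices for every $c$.

\section{Discussion and Future Works}

Entropy measures how much a generated text can reveal about a single user. Against a coalition, the relevant resource is the distribution of token ranks. In particular, truncating the tail of the next-token distribution may cost little entropy and much traceability. For the Zipf laws of Remark~\ref{rmk:ex}, top-$k$ sampling with fixed $k$ lowers the capacity from order $c^{-s}$ to order $c^{-2}$.

Several questions remain. We do not determine the exact constant in Theorem~\ref{thm:guess}. Theorem~\ref{thm:conv} concerns vanishing error, and at fixed error and finite length our bounds can differ by a factor $O(\log c)$. Theorem~\ref{thm:fach} tolerates a limited number of unoffered tokens, but an edit made after generation changes all later contexts and may leave many tokens unoffered. Deleting the suffix defeats $\gamma'$, though not $\gamma$. Finally, as in \cite{he}, distortion is measured for one response per user. Combining the optimal collusion rate with robustness to paraphrase and with repeated use of a key is a natural next step.

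\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $\tau_y=P(X\ge y)$. The conditional probability that $Y=y$, and its mean, are
\[
g_y=\binom k2^{-1}\sum_{i<l}\ind\{\min(X_i,X_l)=y\},\qquad
\bar g_y=\tau_y^2-\tau_{y+1}^2\in[P_y\tau_y,\,2P_y\tau_y].
\]
Only ranks with $P_y>0$ contribute. Jensen's inequality under the measure with density $g_y/\bar g_y$ gives
\begin{equation}\label{eq:jensen}
\sI(X_1,\dots,X_k;Y)=\bbE\,\sD(g\|\bar g)\le\sum_y\bar g_y\log\Big(1+\frac{\Var g_y}{\bar g_y^2}\Big).
\end{equation}
Put $h_y(x)=P(\min(x,X)=y)$. The variance formula for U-statistics \cite{hoeffding} states that
\[
\Var g_y=\frac{4(k-2)\sigma_1^2+2\sigma_2^2}{k(k-1)}\le\frac{2\sigma_2^2}k,
\qquad \sigma_1^2=\Var h_y(X),\quad\sigma_2^2=\bar g_y(1-\bar g_y).
\]
Since $0\le h_y\le\tau_y$ and $\bbE h_y(X)=\bar g_y$,
\begin{equation}\label{eq:varh}
\Var h_y(X)\le\bar g_y(\tau_y-\bar g_y).
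\end{equation}

The term $y=1$ of \eqref{eq:jensen} is at most
\[
\frac2k(1-\bar g_1)\le\frac{3\tau_2}{k+1}\le3\tau_2\phi_k(2)\le3\,\bbE\phi_k(X).
\]
For $y\ge2$, the bounds $\bar g_y\ge P_y\tau_y\ge P_y^2$ give $\Var g_y/\bar g_y^2\le4/(kP_y)+4/(kP_y)^2$. The term is therefore at most
\[
4\tau_yP_y\log\Big(1+\frac2{kP_y}\Big)
\le4P_y\phi_k(y)+\frac{8\tau_y}{k+y-1}
\le4P_y\phi_k(y)+8\tau_y\big(\phi_k(y)-\phi_k(y-1)\big).
\]
The first step uses $\log(1+z)\le\log B+z/B$ with $B=(k+y-1)/k\ge1$. By summation by parts, the sum over $y\ge2$ is at most $12\,\bbE\phi_k(X)$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Consider distortion-free schemes with $\beta_c\to0$. Fix $\epsilon\in(0,1/4)$. The integer $L$ and the triangulation chosen below depend only on $\epsilon$, $c$ and $|\calX|$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with these fixed.

For $B\subseteq[c]$ with $|B|\ge2$, let $W_B(\cdot|x_1,\dots,x_c)$ be the best-of-two attack on the inputs indexed by $B$. For $B=\{i\}$, let $W_B$ output $x_i$.

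\paragraph{A homogeneous set of users}
We first condition on a few random coordinates to weaken the dependence between positions, a device used in \cite{rt}. Let $J_0$ be uniform on $[m]$ and let $t_0,\dots,t_L$ be uniform on $[T]$, independently of each other and of $\zeta$. Put $U_l=(\zeta,t_1,\dots,t_l,X_{J_0,t_1},\dots,X_{J_0,t_l})$. By the chain rule,
\[
\sum_{l=0}^{L-1}\frac1{T^2}\sum_{s,t}\sI(X_{J_0,s};X_{J_0,t}|U_l)
=\sI(X_{J_0,t_0};X_{J_0,t_1},\dots,X_{J_0,t_L}|\zeta,t_0,\dots,t_L)\le\log|\calX|.
\]
Fix an $l$ whose term is at most $(\log|\calX|)/L$, and write $U=U_l$. Given $U$, the user $J_0$ is uniform on the set $\calC$ of users who have the recorded tokens at the recorded positions. This set is a cell of a partition of $[m]$ into at most $|\calX|^L$ parts, chosen with probability proportional to its size. Hence
\begin{equation}\label{eq:cell}
\bbE\log|\calC|\ge\log m-L\log|\calX|,\qquad\Pr(|\calC|<\eta m)\le\eta|\calX|^L\quad\text{for all }\eta>0.
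\end{equation}

Given $U$, draw $J=(J_1,\dots,J_c)$ i.i.d.\ uniformly from $\calC$, and let $\bX_t=(X_{J_i,t})_{i\in[c]}$. The entries of $\bX_t$ are conditionally i.i.d.\ with some law $P_t$. Since the scheme is distortion-free, $\bbE P_t=Q$. Let $\tilde g_t$ be the law of the minimum of two independent draws from $P_t$, mixed with weight $\epsilon$ with the uniform law. For $|B|\ge2$, define
\[
d_B=\frac1T\sum_t\sD(W_B(\cdot|\bX_t)\|\tilde g_t).
\]
Lemma~\ref{lem:two} gives $\bbE[d_B|U]\le\frac{15}T\sum_t\bbE_{P_t}\phi_{|B|}(X)+2\epsilon$.

Each summand of $d_B$ lies in $[0,\log(|\calX|/\epsilon)]$. Also $\sI(\bX_s;\bX_t|U)=c\,\sI(X_{J_0,s};X_{J_0,t}|U)$. Bounding each covariance by Pinsker's inequality and then applying Jensen's inequality, we get
\[
\bbE\Var(d_B|U)\le\log^2(|\calX|/\epsilon)\sqrt{\frac{c\log|\calX|}{2L}}.
\]
Choose $L$ so large that $\sum_B\bbE\big|d_B-\bbE[d_B|U]\big|\le\epsilon$. Since $(k-1)\phi_k(r)$ is nondecreasing in $k$,
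\begin{equation}\label{eq:maxd}
\bbE\max_{|B|\ge2}(|B|-1)d_B\le(c-1)\big(15c\,\Phi_c(Q)+3\epsilon\big).
\end{equation}

\paragraph{From one colluder to all}
For a probability vector $\theta$ on $[c]$, let $B_k(\theta)$ index its $k$ largest entries. With the weights \eqref{eq:layers}, define
\[
W_\theta=\sum_{k=1}^c\lambda_k(\theta)W_{B_k(\theta)}
=\int_0^{\max_i\theta_i}|\{i:\theta_i>s\}|\;W_{\{i:\theta_i>s\}}\,ds.
\]
This kernel is continuous in $\theta$. For any fixed tuple $(j_1,\dots,j_c)$, using it independently at each position is an admissible attack of the coalition $\{j_i:\theta_i>0\}$.

Given $U$ with $|\calC|\ge\eta m$, each tuple has probability at most $(\eta m)^{-c}$. For each fixed $\theta$, it follows from \eqref{eq:cell} that
\[
\Pr\big(\gamma(Y^T,\zeta)\notin\{J_i:\theta_i>0\}\big)\le\inf_{\eta>0}\big(\eta|\calX|^L+\eta^{-c}\beta_c\big)=o(1).
\]
Triangulate the simplex so finely that the kernels at any two vertices of a cell are within total variation $\epsilon$ on every input. Call $(\zeta,J)$ \emph{good} if, at every vertex $\theta$, the above error has conditional probability at most $1/2$ given $(\zeta,J)$. There are finitely many vertices, so $(\zeta,J)$ is good with probability $1-o(1)$.

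For a good pair, label each vertex $\theta$ with an index $i$ such that $\theta_i>0$ and the set $D_i=\{y^T:\gamma(y^T,\zeta)=J_i\}$ has probability at least $1/(2c)$ under $W_\theta$. Sperner's lemma states that, when each vertex is labeled by an index in its support, some cell carries all $c$ labels. Let $\theta^1,\dots,\theta^c$ be the vertices of the first such cell, with $\theta^i$ labeled $i$, and put $\Theta=\theta^1$. For a pair that is not good, let $\Theta$ be a fixed vertex. From now on, given $(U,J)$, draw the $Y_t\sim W_\Theta(\cdot|\bX_t)$ independently. This is an auxiliary experiment, and the coalition need not be able to compute $\Theta$.

We now use the blowing-up argument of \cite{agk}. McDiarmid's inequality \cite{blm} states that a function of $T$ independent variables that is $1$-Lipschitz in Hamming distance deviates from its mean by $z$ or more, in a given direction, with probability at most $e^{-2z^2/T}$. Apply it to the distance to $D_i$, for a good pair. Under $W_{\theta^i}$ this distance is zero with probability at least $1/(2c)$, so its mean is at most $\sqrt{T\log(2c)/2}$. By coupling each coordinate, its mean under $W_\Theta$ is larger by at most $\epsilon T$. Hence it is at most $2\epsilon T$ with probability $1-o(1)$.

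On that event, $J_i$ belongs to the image under $\gamma(\cdot,\zeta)$ of the Hamming ball of radius $2\epsilon T$ around $Y^T$. This list has at most $e^{T\Delta_\epsilon}$ elements, where $\Delta_\epsilon=h_{\mathrm b}(2\epsilon)+2\epsilon\log|\calX|$ and $h_{\mathrm b}$ is the binary entropy. Fano's inequality for lists gives
\begin{equation}\label{eq:fano}
\sH(J|Y^T,U)\le c\,(T\Delta_\epsilon+1)+o(\log m).
\end{equation}

\paragraph{Bounding the information}
For $1\le n<c$, let $\Xi_n=(U,\Theta,(J_i)_{i\in B_n(\Theta)})$. Since $\Theta$ takes $O(1)$ values, \eqref{eq:cell} gives
\[
\sH(J|\Xi_n)\ge(c-n)\,\bbE\log|\calC|-O(1)\ge(c-n)\log m-O(1).
\]
The law $\sum_{k\le n}\lambda_k(\Theta)W_{B_k(\Theta)}(\cdot|\bX_t)+\sum_{k>n}\lambda_k(\Theta)\tilde g_t$ is a function of $\Xi_n$. Use the product of these laws over $t$ as a reference for $Y^T$. Joint convexity of $\sD$ yields
\[
\sI(J;Y^T|\Xi_n)\le T\,\bbE\sum_{k>n}\lambda_k(\Theta)\,d_{B_k(\Theta)}.
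\]
Combine the last two displays with \eqref{eq:fano} and sum over $n$. The term with index $k$ occurs $k-1$ times, so \eqref{eq:maxd} gives
\[
\binom c2\log m\le T(c-1)\big(15c\,\Phi_c(Q)+3\epsilon\big)+c^2T\Delta_\epsilon+o(\log m)+O(1).
\]
Divide by $\binom c2T$, let $T\to\infty$, and then let $\epsilon\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:beta}, Theorem~\ref{thm:fach} and Theorem~\ref{thm:cap}}\label{app:ach}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Let $a=1/6$, so that $\Pi=(1-a/c)^c\big(1+\frac a{(c-a)p}\big)^n$. The AM--GM inequality with weights $1-a/n$ and $a/n$ gives
\[
1+\frac a{(c-a)p}\ge\Big(\frac n{n-a}\Big)^{1-a/n}\Big(\frac n{(c-a)p}\Big)^{a/n},
\qquad\text{so}\qquad
\frac1\Pi\le\frac{(n-a)^{n-a}}{n^n}\cdot\frac{c^c}{(c-a)^{c-a}}\cdot p^a.
\]
Put $\varrho(x)=\Gamma(x+a)/\Gamma(x)$ and $\chi(x)=(x-a)^{x-a}x^{-x}\varrho(x+a)$. The beta integral gives $\bbE p^a=\varrho(n+a)/\varrho(c+ka)$. Therefore
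\[
\bbE[1/\Pi]\le\frac{\chi(n)}{\chi(c)}\cdot\frac{\varrho(c+a)}{\varrho(c+ka)}.
\]

Let $\digamma=(\log\Gamma)'$. For $z\ge1$ we have
\[
\digamma'(z)=\sum_{i\ge0}\frac1{(z+i)^2}\ge\frac1z+\frac1{2z^2}\ge\frac1{z-1/3},
\]
where the first inequality is the trapezoid bound for a convex function. Hence, for $x\ge1$,
\[
(\log\chi)'(x)=\int_0^a\Big(\digamma'(x+a+s)-\frac1{x-a+s}\Big)ds\ge0,
\]
and so $\chi(n)\le\chi(c)$. Since $\digamma$ is concave, $(\log\varrho)'(x)\ge a(\digamma(x+1)-\digamma(x))=a/x$. It follows that
\[
\bbE[1/\Pi]\le\Big(\frac{c+a}{c+ka}\Big)^a=\Big(1+\frac{k-1}{6c+1}\Big)^{-1/6}.
\]
Finally, $6c+1\le7c$ and $\log(1+z/7)\ge\frac17\log(1+z)$ for $z\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fach}]
Given the layer $K$, the rank of an answer is uniform on $[K]$. By \eqref{eq:layers}, the answer has law $Q_u$. Different positions use independent side information, so the scheme is token-wise distortion-free.

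(a) Condition on $\calV$ and on all $P_{t,k}$. This fixes $Y^T$ and all $r_t$ and $K_t$. For $j\notin S$, the factors of $E_{j,s}$ are independent and nonnegative, with mean one. By Markov's inequality, some such user reaches a threshold with probability at most $m\sum_s\alpha/(2s^2m)\le\alpha$. The same argument with $S=\emptyset$ and a fixed text gives $\beta_0\le\alpha$.

(b) Condition on $\calV$ alone. Again $Y^T$, $\calT$, $r_t$ and $K_t$ are fixed, and the $P_{t,k}$ are independent with Dirichlet posteriors. Write $\prod_{j\in S}E_{j,c}=\prod_t\Pi_t$, where $\Pi_t$ collects the factors at position $t$. The $\Pi_t$ are conditionally independent. There are three cases.
\begin{itemize}
\item If $t\in\calT$ and $K_t\ge2$, let $n\ge1$ be the number of members with $Z_{j,t,K_t}=r_t$. Then $P_{t,K_t}(r_t)$ has the beta law of Lemma~\ref{lem:beta} with $k=K_t$, and $\Pi_t$ is the variable $\Pi$ there.
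\item If $t\in\calT$ and $K_t=1$, then $\Pi_t=1$ and $\phi_c(K_t)=0$.
\item If $t\notin\calT$, then $\Pi_t\ge(1-\frac1{6c})^c\ge5/6$.
\end{itemize}
If the decoder outputs $0$, then $\prod_t\Pi_t<(2c^2m/\alpha)^c$. Markov's inequality for $\prod_t\Pi_t^{-1}$ gives
\[
\Pr(\gamma=0\,|\,\calV)\le\Big(\frac{2c^2m}\alpha\Big)^c\Big(\frac65\Big)^{T-|\calT|}\exp\Big(-\frac1{42}\sum_{t\in\calT}\phi_c(K_t)\Big).
\]
Since $42\log(6/5)<8$, this is at most $\delta$ under \eqref{eq:trace}. An offered token lies in the layer, so $r_t\le K_t$ on $\calT$.

(c) In a one-pass attack, $Y^{t-1}$ is determined by the coins and the side information of earlier positions, and $V_t$ is independent of these. An answer has law $q_t$ and rank at most $K_t$. The conditional mean of $\phi_c(K_t)$ is therefore at least $c\,\Phi_c(q_t)$. We have $0\le\phi_c(K_t)\le b$, and $e^{-z}\le1-z/2$ on $[0,1]$. Thus $\exp\big(\frac1b\sum_{s\le t}(\frac c2\Phi_c(q_s)-\phi_c(K_s))\big)$ is a supermartingale. With probability at least $1-\delta$,
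\[
\sum_t\phi_c(K_t)\ge\frac c2\sum_t\Phi_c(q_t)-b\log\frac1\delta.
\]
On this event, the condition in (c) implies \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The upper bound is Theorem~\ref{thm:conv}. For i.i.d.\ tokens, the answers of the layered scheme depend on the prefix only through its length. The $K_t$ are i.i.d., and $\bbE\phi_s(K_t)\ge s\Phi_s(Q)\ge s\Phi_c(Q)$ for every coalition size $s\le c$. Take $R<\Phi_c(Q)/42$, $m=\lceil e^{TR}\rceil$ and $\alpha=\delta=1/T$. By the law of large numbers, \eqref{eq:trace} holds with $s$ in place of $c$ with probability tending to one, uniformly over admissible attacks. Parts (a) and (b) give $\beta_c\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guess}}\label{app:guess}

Both parts use a fixed $\eta\in(0,1)$, which tends to zero after $c\to\infty$.

\paragraph{Converse}
For a nonzero vector $a\ge0$ indexed by ranks, let $P=a/\sum_za_z$. Let $g(a)$ be the law of the minimum of two independent draws from $P$:
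\begin{equation}\label{eq:ga}
g_y(a)=\frac{a_y\,(a_y+2\sum_{z>y}a_z)}{(\sum_za_z)^2}.
\end{equation}
Given inputs $\bx\in\calX^c$ with counts $n_x$ and empirical law $\hat P$, put $a_x=n_x^{1+\eta}$ and $W(\cdot|\bx)=g(a)$. This attack is admissible. Let $W^{(i)}$ be the same rule with input $i$ deleted, mixed with weight $c^{-3}$ with the uniform law. We claim that, uniformly in $\bx$,
\begin{equation}\label{eq:claim}
c\sum_{i=1}^c\sD(W\|W^{(i)})\le2(1+\eta)^2|\calX|^{2\eta}\,\bbE_{\hat P}[X-1]+O(c^{-\eta}\log c),
\end{equation}
where implied constants may depend on $|\calX|$. Since $\sum_z\hat P_z^{1+\eta}\ge|\calX|^{-\eta}$,
\begin{equation}\label{eq:tilt}
P_x/\hat P_x\le|\calX|^\eta(n_x/c)^\eta\le|\calX|^\eta.
\end{equation}

Fix $x$ with $n_x\ge1$, and let $f(s)$ be the divergence from $g(a)$ to the law obtained by multiplying $a_x$ by $e^s$. Then $f(0)=f'(0)=0$, and $I_x=f''(0)$ is a Fisher information. In the notation of Appendix~\ref{app:two}, the derivative of $g_y$ at $s=0$ is $2P_x(h_y(x)-\bar g_y)$. By \eqref{eq:varh},
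\begin{equation}\label{eq:fisher}
\sum_x\frac{I_x}{P_x}=4\sum_y\frac{\Var h_y(X)}{\bar g_y}\le4\sum_y(\tau_y-\bar g_y)\le4\,\bbE_P[X-1].
\end{equation}
The logarithm of each of the four linear factors in \eqref{eq:ga} has a nondecreasing derivative $\pi(s)\in[0,1]$. Its next two derivatives are $\pi(1-\pi)$ and $\pi(1-\pi)(1-2\pi)$. Each factor of the denominator has $\pi(0)=P_x$. Since $f'(0)=0$, the two values $\pi(0)$ in the numerator have a sum whose mean under $g(a)$ is $2P_x$. Hence $|f''(s)|$ and $|f'''(s)|$ are at most $4P_x$ for $s\le0$.

Suppose $n_x\ge2$. Deleting an input equal to $x$ corresponds to $s=-(1+\eta)\log\frac{n_x}{n_x-1}$, and the uniform component adds $O(c^{-3})$ to each divergence. By Taylor's theorem, these $n_x$ inputs contribute to the left side of \eqref{eq:claim} at most
\[
cn_x\Big(\frac{(1+\eta)^2I_x}{2n_x^2}+O\Big(\frac{P_x}{n_x^3}+\frac1{c^3}\Big)\Big)
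\le\frac{(1+\eta)^2|\calX|^\eta}2\cdot\frac{I_x}{P_x}+O(c^{-\eta}).
\]
Suppose $n_x=1$. Then $g(a)$ is a mixture in which the law with $x$ deleted has weight $(1-P_x)^2$. By convexity, the divergence is at most $O(c^{-3})+2P_x\log(c^3|\calX|)$. By \eqref{eq:tilt}, the contribution is $O(c^{-\eta}\log c)$. Summing over $x$ and using \eqref{eq:fisher} and \eqref{eq:tilt} proves \eqref{eq:claim}.

Now repeat Appendix~\ref{app:conv} with $W$ in place of $W_{[c]}$, and with $d_i=\frac1T\sum_t\sD(W(\cdot|\bX_t)\|W^{(i)}(\cdot|\bX_t))$ in place of the $d_B$. The summands are bounded by $\log(c^3|\calX|)$, and $\bbE[d_i|U]$ does not depend on $i$. A large $L$ therefore gives $\bbE\max_id_i\le\frac1c\sum_i\bbE d_i+\epsilon$. The proof of \eqref{eq:fano} is unchanged.

In the last step, use only $n=c-1$, with the reference $\sum_{k<c}\lambda_k(\Theta)W_{B_k(\Theta)}+\lambda_c(\Theta)W^{(i)}$, where $i$ is the index outside $B_{c-1}(\Theta)$. This gives
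\[
\log m\le T\,\bbE\max_id_i+cT\Delta_\epsilon+o(\log m)+O(1).
\]
The empirical law of $\bX_t$ has mean $Q$. Letting $T\to\infty$ and $\epsilon\to0$, we obtain from \eqref{eq:claim}
\[
c^2C_c(Q)\le2(1+\eta)^2|\calX|^{2\eta}(\sG(Q)-1)+O(c^{-\eta}\log c),
\]
which proves the upper bound.

\paragraph{Achievability}
Use the layered encoder with Dirichlet parameter $\frac12$ in place of $\frac16$. Let $v(p)=1/(p+\eta\sqrt p)$. At a position with $r_t\le K_t$, give user $j$ the factor
\[
1+\tfrac1c\,v(p)\big(\ind\{Z_{j,t,K_t}=r_t\}-p\big),\qquad p=P_{t,K_t}(r_t).
\]
Accuse the least user whose product reaches $mT$. The factors are at least $1-1/c$, and they have mean one for an innocent user. As before, false alarms and false accusations have probability at most $1/T$. It remains to show that some user reaches the threshold. For this we may enlarge the coalition to size exactly $c$.

Fix a position with layer $k\ge2$, and a rank $r\le k$ with bias $p$ that is held by $n$ members. Let $\Lambda_r$ be the sum of the members' log-factors if $r$ is output. We use three facts:
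\[
\log(1+z)\ge z-\frac{z^2}{2(1-1/c)}\quad(z\ge-1/c),\qquad pv^2\le\eta^{-2},
\]
\[
n(1-p)^2+(c-n)p^2=cp(1-p)+(1-2p)(n-cp).
\]
They give
\[
c\Lambda_r\ge(n-cp)v-\tfrac12p(1-p)v^2-e_r,\qquad e_r=\eta^{-2}\Big(\frac1c+\Big|\frac n{cp}-1\Big|\Big).
\]
Given $\calV$, the density of $p$ is proportional to $p^{n-1/2}(1-p)^{c-n+(k-3)/2}$. If $n\ge1$, the function $v(p)\,p^{n+1/2}(1-p)^{c-n+(k-1)/2}$ vanishes at both $0$ and $1$. Integrate its derivative and use the identity $pv'+v/2=-pv^2/2$. The result is
\[
\bbE\big[(n-cp)v-\tfrac12p(1-p)v^2\,\big|\,\calV\big]=\frac{k-1}2\,\bbE[pv\,|\,\calV].
\]
Let $p_{\min}$ be the smallest bias in the layer. For every offered rank $r$, we conclude that
\begin{equation}\label{eq:drift}
\bbE[c\Lambda_r|\calV]\ge\bbE\Big[\frac{k-1}2\cdot\frac{\sqrt{p_{\min}}}{\sqrt{p_{\min}}+\eta}-\sum_{r'\le k}e_{r'}\,\Big|\,\calV\Big].
\end{equation}
This also holds for $k=1$, where $\Lambda_1=0$.

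The right sides of \eqref{eq:drift} are i.i.d.\ across positions and do not depend on the attack. Given $p$, the mean of $|n/(cp)-1|$ is at most $\min\{2,(cp)^{-1/2}\}$, so $\bbE e_r\to0$ as $c\to\infty$. Letting $c\to\infty$ and then $\eta\to0$, the mean of the right side tends to $\bbE[K-1]/2$. This equals $\sG(Q)-1$, because the rank is uniform on $[K]$ given $K$.

Given $\calV$, the variables $\Lambda_{r_t}$ at different positions are independent. Their expected conditional variances are at most $\bbE\sum_r\Lambda_r^2$, which is finite for fixed $c$. Fix $\epsilon>0$, and take $\eta$ small and then $c$ large. By Chebyshev's inequality and the law of large numbers, the members' log-products sum to at least $T(\sG(Q)-1-\epsilon)/c$ with probability tending to one, uniformly over admissible attacks. One member then has log-product at least $T(\sG(Q)-1-\epsilon)/c^2$. Every rate below $(\sG(Q)-1-\epsilon)/c^2$ is therefore achievable. \qed

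\subsection{Proof of Theorem~\ref{thm:fconv}}\label{app:fconv}

As in Tardos's lower bound \cite{tardos}, we compare the attack with one that omits a member. The encoder may correlate the members' tokens arbitrarily, so Lemma~\ref{lem:two} must be replaced.

\begin{lemma}[Leakage Under Arbitrary Couplings]\label{lem:loo}
For every $c\ge2$ and every $q$, there are kernels $W(\cdot|\bx)$ and $W^{(i)}(\cdot|\bx)$, $i\in[c]$, with the following properties. The law $W(\cdot|\bx)$ is supported on $\{x_1,\dots,x_c\}$. The law $W^{(i)}(\cdot|\bx)$ does not depend on $x_i$, and $W\le e^bW^{(i)}$. For every random vector $\bX$ whose entries each have law $q$,
\[
\bbE\,\sD(W(\cdot|\bX)\|W^{(i)}(\cdot|\bX))\le A_0\Psi_c(q),\qquad A_0=1122.
\]
\end{lemma}

\begin{proof}
Identify tokens with their ranks under $q$. If $c<16$, let $W$ output $\min(x_1,x_2)$. Let $W^{(i)}$ be uniform on $[x_{3-i}]$ for $i\le2$, and equal to $W$ otherwise. The divergence is at most $\log x_{3-i}\le c\,\phi_c(x_{3-i})$, whose mean is at most $225\,\Phi_c(q)$. The likelihood ratio is at most $|\calX|$. From now on, let $c\ge16$.

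\emph{The kernels.} Put $\ell=\log c$ and $w(z)=z^3/(z+\ell)$. The function $w$ is increasing and convex on $[0,\infty)$, with $w(0)=0$, so it is superadditive. Let $\vartheta(z)$ equal $0$ for $z\le c/2+1$, equal $\pi/2$ for $z\ge5c/8+1$, and be linear in between. Let $n_y$ be the counts in $\bx$, and put $M=\max_yn_y$ and $\Sigma=\sum_yw(n_y)$. The attack tosses a coin that shows heads with probability $\sin^2\vartheta(M)$. On heads it outputs the majority token. On tails it outputs $y$ with probability $w(n_y)/\Sigma$.

Let $n'_y$ and $M'$ be the counts and their maximum without input $i$. The coin of $W^{(i)}$ has the average of the coin laws for $M'$ and $M'+1$. On heads it outputs the majority token of the remaining inputs. On tails it outputs $y$ with probability $(w(n'_y)+w(1)\nu_y)/\Sigma'$, where $\nu$ is a probability vector with $\nu_y\ge1/(y(y+1))$. With $n=n_{x_i}$, the normalizing constant is
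\[
\Sigma'=\Sigma-w(n)+w(n-1)+w(1)\le\Sigma.
\]
Whenever the attack can show heads, the two majority tokens coincide. The likelihood ratio of the coins is at most $2$. On tails the ratio is at most $\max\{8,|\calX|(|\calX|+1)\}$. Hence $W\le4|\calX|^2W^{(i)}=e^bW^{(i)}$.

\emph{The divergence.} For two laws $p$ and $p'$, the $\chi^2$ bound gives $\sD(p\|\frac{p+p'}2)\le\sum(\sqrt p-\sqrt{p'})^2$. The divergence between the coins is therefore at most $(\vartheta(M'+1)-\vartheta(M'))^2\le(4\pi/c)^2\le158/c^2$.

Let $D$ be the divergence on tails. Tokens other than $x_i$ have at least as much unnormalized weight under $W^{(i)}$ as under $W$. Using $\Sigma\log(\Sigma'/\Sigma)\le\Sigma'-\Sigma$, we get
\[
\Sigma D\le w(n)\log\frac{w(n)}{w(n-1)+w(1)\nu_{x_i}}-w(n)+w(n-1)+w(1).
\]
For $n\ge2$, put $z=\log\frac{w(n)}{w(n-1)}\le3\log\frac n{n-1}$. The right side is at most
\[
w(n)z^2/2+w(1)\le\tfrac92(2\log2)^2+w(1)\le9.
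\]
For $n=1$, it is at most $2w(1)\log(c+x_i-1)\le2+2w(1)\phi_c(x_i)$. Since $\Sigma\ge cw(1)$, the chain rule and data processing give
\begin{equation}\label{eq:loo}
\sD(W\|W^{(i)})\le\frac{158}{c^2}+\frac9\Sigma+\frac{2\phi_c(x_i)}c.
\end{equation}

\emph{Passing to ranks.} Let $\rho$ be the least rank such that at least $3c/4$ inputs are at most $\rho$. If $\rho=1$, then $M'\ge3c/4-1\ge5c/8+1$. Both kernels then output token $1$, and the divergence is zero.

Otherwise put $s=\min\{1,(\rho-1)/c\}\ge1/c$. By convexity, $\Sigma\ge\rho\,w(3c/(4\rho))$. Together with $\Sigma\ge cw(1)$ and $\rho\le2(\rho-1)$, this gives
\[
\frac c\Sigma\le\min\Big\{\frac{16\rho}{9c}\Big(1+\frac{4\rho\ell}{3c}\Big),\,1+\ell\Big\}\le4s+10\ell s^2.
\]
Let $\psi(r)=\phi_c(r)+\ell\min\{1,(r-1)/c\}^2$. This function is increasing, and its mean under $q$ is $c\Psi_c(q)$. We have $s\le\phi_c(\rho)/\log2$, and more than $c/4$ inputs are at least $\rho$. Thus \eqref{eq:loo} gives
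\[
c\,\sD(W\|W^{(i)})\le194s+90\ell s^2+2\phi_c(x_i)\le280\,\psi(\rho)+2\psi(x_i)\le\frac{1120}c\sum_{l=1}^c\psi(x_l)+2\psi(x_i).
\]
Taking expectations completes the proof.
\end{proof}

We now prove the theorem with $A=3A_0$. Draw $J_1,\dots,J_c$ independently and uniformly from $[m]$, independently of $\zeta$. At step $t$, the coalition obtains $\bX_t=(F_{J_i}(Y^{t-1}))_{i\in[c]}$ and applies the kernel $W$ of Lemma~\ref{lem:loo} for $q_t$. Fix $i$ and put
\[
z_t=\log\frac{W(Y_t|\bX_t)}{W^{(i)}(Y_t|\bX_t)}\le b.
\]
Let $\bbE_t$ denote expectation given $J_1,\dots,J_c$, the coins of earlier steps, and all answers at prefixes shorter than $t-1$. The scheme is token-wise distortion-free, so each entry of $\bX_t$ has conditional law $q_t$. Hence $\bbE_tz_t\le A_0\Psi_c(q_t)$.

We have $\bbE_te^{-z_t}\le1$, and $e^{-z}-1+z\ge z^2/(b+2)$ for $z\le b$. These give $\bbE_tz_t^2\le(b+2)\bbE_tz_t$. Since $e^x\le1+x+x^2$ for $x\le1$, and since $b\ge2$,
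\[
\bbE_te^{z_t/b}\le1+\frac3b\,\bbE_tz_t\le\exp\big(A\Psi_c(q_t)/b\big).
\]
By Markov's inequality, except with probability $\delta/(2c)$,
\[
\sum_tz_t\le A\sum_t\Psi_c(q_t)+b\log\frac{2c}\delta.
\]
If this holds and the inequality of the theorem fails, then $\sum_tz_t\le\log\frac{m\delta}{2c}$.

Now generate the text with $W^{(i)}$ in place of $W$. In that experiment $J_i$ is independent of $(Y^T,\zeta)$, so the decoder outputs $J_i$ with probability at most $1/m$. The likelihood ratio between the two experiments is $\exp\sum_tz_t$. Therefore, in the real one,
\[
\Pr\Big(\gamma(Y^T,\zeta)=J_i,\ \sum_tz_t\le\log\frac{m\delta}{2c}\Big)\le\frac\delta{2c}.
\]
Summing both exceptional probabilities over $i$ gives $\delta$. Some fixed value of $(J_1,\dots,J_c)$ does at least as well as the average, and its entries form the required coalition. \qed

\subsection{Proof of Theorem~\ref{thm:agn}}\label{app:agn}

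Here $\zeta$ denotes the side information of the first $T$ positions. Given $\zeta$, at each prefix $u$ with $|u|\ge T$ the variables $\xi_{u,\hat\jmath,x}/Q_u(x)$ are independent exponentials with rates $Q_u(x)$. Their minimizer has law $Q_u$. Their minimum is a unit exponential that is independent of the minimizer. Different prefixes use independent variables. The scheme is therefore token-wise distortion-free, and the table of all suffix answers is independent of $\zeta$. That table can be counted among the coalition's coins, so Theorem~\ref{thm:fach} applies to $Y^T$.

Condition on $\zeta$, the coins and all suffix answers. This fixes the whole text and $\hat\jmath=\gamma(Y^T,\zeta)$. For $j\ne\hat\jmath$, the variables $\xi_{Y^{t-1},j,Y_t}$ were never used by the encoder, so they are independent unit exponentials. For $j=\hat\jmath$, admissibility implies that they equal $q_t(Y_t)\xi'_t$, with independent unit exponentials $\xi'_t$.

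For weights $a_t\in[0,1]$, the sub-gamma bounds \cite[Sec.~2.4]{blm} for a sum of $T'$ terms state that
\[
\Pr\Big(\sum_ta_t(\xi'_t-1)\le-\sqrt{2T'x}\Big)\le e^{-x},\qquad
\Pr\Big(\sum_ta_t(\xi'_t-1)>\sqrt{2T'x}+x\Big)\le e^{-x}.
\]
Take $a_t=1$ and $x=\log(m/\alpha)$ in the first bound. It shows that some $j\ne\hat\jmath$ passes the test with probability at most $\alpha$. Applied to a fixed text and all $j$, it also gives $\beta_0\le\alpha$.

If $\hat\jmath\ne0$, take $a_t=q_t(Y_t)$ and $x=\log(1/\delta)$ in the second bound. Since
\[
\sqrt{2T'\log(m/\alpha)}+\sqrt{2T'\log(1/\delta)}\le2\sqrt{T'\log(m/(\alpha\delta))},
\]
the condition of the theorem implies that $\hat\jmath$ passes the test except with probability $\delta$. \qed

\end{document}
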